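# Minimizing the sum of two linear fractional functions under few constraints: Local minimizers and lower bounds

Claude

*Autonomous unpublished manuscript*

*Keywords:* Fractional programming; Semidefinite programming; Local minimizer; Parameterized complexity; FPTAS

**Abstract.** We minimize a sum of two linear ratios over the trace-one positive semidefinite matrices of order $n$ that satisfy $m$ linear equations. For fixed $m$, the largest possible number of strict local minimizers is $\Omega(n^{m+1})$ and $O(n^{m+3})$, while for the polyhedral analogue it is $\Theta(n^{\lfloor (m+3)/2\rfloor})$. Unless FPT = W[1], the known approximation scheme cannot be improved to one that is polynomial in $\log(1/\epsilon)$ and fixed-parameter tractable in $m$, even for diagonal data.

## 1. Introduction

We study the problem

$$\text{(FSDP)}\quad \min\ g(X):=\frac{\operatorname{tr}(A_1X)}{\operatorname{tr}(B_1X)}+\frac{\operatorname{tr}(A_2X)}{\operatorname{tr}(B_2X)}\tag{1}$$

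$$\text{s.t.}\quad X\in\Omega:=\{X\succeq0\mid \operatorname{tr}X=1,\ \operatorname{tr}(C_jX)=0,\ j=1,\dots,m\},\tag{2}$$

where all matrices are symmetric of order $n$, $A_i,B_i\succ0$, and $\Omega\ne\emptyset$. When the data and $X$ are restricted to be diagonal, $\Omega$ is a polytope and we call the problem (FLP). For diagonal data the two problems have the same optimal value. We write $v$ for the optimal value and $L$ for the binary length of rational data.

Xia, Wang and Wang [15] introduced the version with $p$ ratios and inequality constraints. Problem (1)–(2) is its case $p=2$ with $m+2$ inequalities: replace each of the $m+1$ equations by an inequality and add the reverse inequality for their sum. They showed that the problem with $m=0$ is an exact relaxation for the sum of two generalized Rayleigh quotients; see also [14]. Extending work of Depetrini and Locatelli [3] on polytopes, they gave a fully polynomial time approximation scheme (FPTAS) when the numbers of ratios and constraints are both fixed.

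It is natural to ask for a running time polynomial in $\log(1/\epsilon)$ instead of $1/\epsilon$. One can write $X=YY^T$ and bisect on $v$, using the algorithm of Grigoriev and Pasechnik [6] for few quadratic forms. This takes time $n^{O(m)}(L+\log(1/\epsilon))^{O(1)}$. The question is whether the exponent must grow with $m$, and how fast.

The lower bounds known to us do not answer it. Matsui [8] proved NP-hardness for two ratios, following the result of Pardalos and Vavasis [12] on quadratic programs with one negative eigenvalue. This is compatible with an $f(m)L^{O(1)}$ algorithm. Knauer, König and Werner [7] proved that norm maximization is W[1]-hard in the dimension, but there the number of nonconvex directions grows with the parameter. On the geometric side, Amenta and Ziegler [1] showed that a planar projection of a $D$-polytope with $n$ facets can have $\Theta(n^{\lfloor D/2\rfloor})$ vertices. This is the limit set by the upper bound theorem [9].

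We show that semidefinite constraints break this limit and, up to an additive constant, double the exponent. For fixed $m$, (FLP) has $\Theta(n^{\lfloor(m+3)/2\rfloor})$ strict local minimizers in the worst case. For (FSDP) the worst case is between $\lfloor n/(m+2)^2\rfloor^{m+1}$ and $(n+1)^{m+3}$, provided $n\ge2(m+2)^2$.

The same examples give lower bounds on high-accuracy algorithms. Problem (FLP) is W[1]-hard in $m$. Moreover, the minimum-weight $k$-clique problem with $d$ vertices per class reduces to (FSDP) with only $m=k+1$ and $n\le(k+1)^2d$.

Forcing a linear form to equal the square of another through rapidly decreasing weights is an idea of [12,8]. Our polyhedral example is a variant of the deformed products of [1]. Tarasov and Vyalyi [13] simulate arithmetic circuits by semidefinite programs, at a cost in constraints for every gate. The new ingredient here is a way to apply a polynomial of arbitrary degree at the cost of one equation.

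Section 2 turns a parabola into a sum of two ratios, and Section 3 gives the examples. Section 4 counts local minimizers, Section 5 proves the complexity bounds, and Section 6 concludes.

## 2. Reformulation of a parabola as a sum of two ratios

Let $\mathcal K$ be the cone of positive semidefinite matrices, or of nonnegative diagonal matrices. A linear form is *positive* if it is positive on $\mathcal K\setminus\{0\}$. Since $g$ is homogeneous of degree zero, the normalization $\operatorname{tr}X=1$ may be replaced by $T(X)=1$ for any positive form $T$.

Let $V,P,Q$ be linear forms, and choose $\kappa>0$ so that $T+\kappa Q$ is positive. Then

$$\frac{\Lambda T+P/\kappa}{T}+\frac{\Lambda(T+\kappa Q)+V-P/\kappa}{T+\kappa Q}=2\Lambda+\frac{TV+PQ}{T(T+\kappa Q)}.\tag{3}$$

For large $\Lambda$ both numerators are positive, so (3) is an objective of the form (1).

**Lemma 2.1.** *Let $t,V,s,F_0,\dots,F_m$ be linear forms with $t\ge0$ on $\mathcal K$, and let*

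$$D_0=\{X\in\mathcal K\mid t=1,\ F_0=\dots=F_m=0,\ \operatorname{tr}X\le R\}.$$

*Assume that $V\ge s^2$ on $D_0$, and call $X\in D_0$ a contact point if $V=s^2$. Assume also that every contact point has $\operatorname{tr}X<R$, and that $s$ takes finitely many values, at least $N$, on the contact points. Then some instance of (1)–(2) over $\mathcal K$, with $m$ equations, has at least $N$ strict local minimizers.*

**Proof.** Put $S=\{X\in\mathcal K\mid t=1,\ F_1=\dots=F_m=0\}$. Let $s_1,s_2,\dots$ be the contact values, and let $\delta>0$ be less than half their smallest spacing. The sets

$$D_i=\{X\in S\mid \operatorname{tr}X\le R,\ |s-s_i|\le\delta\}$$

are compact and disjoint. Let $\partial_i$ be the part of $D_i$ where one of these two inequalities is tight. At points of $\partial_i$ with $F_0=0$ we have $V>s^2$. By compactness, for large $\tau$ the function

$$h=V-s^2+\tau^2F_0^2$$

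is positive on every $\partial_i$. It vanishes at some point of every $D_i$.

Use (3) with $T=t+\sigma\operatorname{tr}$, $P=\tau F_0-s$ and $Q=\tau F_0+s$, where $\sigma>0$ and $\kappa\le\sigma$ are small. As $\sigma\to0$, the function $g-2\Lambda$ tends to $h$ uniformly on each $D_i$. So for small $\sigma$, the minimum of $g$ on $D_i$ is not attained on $\partial_i$. This persists if we add $\operatorname{tr}(EX)$ to the first numerator, with $E$ small.

The minimum on $D_i$ is a concave function of $E$, and every minimizer $X$ gives a supergradient $X/T(X)$. Choose a small $E$ at which all these functions are differentiable. Since $t(X)=1$, the matrix $X/T(X)$ determines $X$. Hence each $D_i$ has a unique minimizer, and it is a strict local minimizer on $S$.

Finally, take $F_1=\dots=F_m=0$ as the equations in (2). The map $X\mapsto X/\operatorname{tr}X$ preserves $g$ and sends $S$ homeomorphically onto a relatively open subset of $\Omega$. □

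The hypotheses survive an increase of $n$: add the new diagonal entries to $V$.

## 3. Two examples with many contact points

Fix integers $k\ge1$ and $d\ge2$. Each example has $k$ stages, and each stage selects one of $d$ digits.

### 3.1. A polytope with two equations per stage

Stage $j$ has variables $x_j(a,b)\ge0$ with $a\in\{0,\dots,d-1\}$ and $b\in\{0,1\}$. In stage $k$ only $b=0$ is used. Write $\mathbb E_j[\psi]=\sum_{a,b}\psi(a,b)x_j(a,b)$. Starting from $s_{k+1}=V_{k+1}=0$, define the linear forms

$$s_j=\frac{\mathbb E_j[a+b/4]}{d},\qquad V_j=\frac{\mathbb E_j[a^2+ab/2]+V_{j+1}/16}{d^2}.$$

Put $t=\mathbb E_1[1]$, $s=s_1$ and $V=V_1$, and impose the $2k-2$ equations

$$\mathbb E_{j+1}[1]=t,\qquad \mathbb E_j[b]=s_{j+1},\qquad j=1,\dots,k-1.\tag{4}$$

When $t=1$, each $x_j$ is a probability distribution and $0\le s_j<1$. Any distributions of the digits $a$ extend to a solution of (4), by choosing the distributions of $b$ for $j=k-1,\dots,1$.

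**Lemma 3.1.** *If $t=1$ and (4) holds, then*

$$V-s^2\ge(4d)^{-2k}\sum_{j=1}^k\operatorname{Var}_j(a).\tag{5}$$

*Moreover, $V=s^2$ if and only if all these variances vanish, and $s$ takes exactly $d^k$ values at such points.*

**Proof.** Expanding the square and using (4) gives

$$d^2(V_j-s_j^2)=\operatorname{Var}_j(a)+\tfrac12\operatorname{Cov}_j(a,b)+\tfrac1{16}(V_{j+1}-s_{j+1}^2).$$

Let $(a',b')$ be an independent copy of $(a,b)$. Since $a-a'$ is an integer and $|b-b'|\le1$,

$$|\operatorname{Cov}_j(a,b)|\le\tfrac12\mathbb E|a-a'|\le\tfrac12\mathbb E(a-a')^2=\operatorname{Var}_j(a).$$

Induction on $j$ gives (5). If all variances vanish, so do the covariances, and then $V=s^2$. In that case $s_j=(a_j+s_{j+1}/4)/d$ for a digit string $(a_1,\dots,a_k)$, which can be recovered from $s$. □

### 3.2. A spectrahedron with one equation per stage

Let $H\ge1$ be an integer. It matters only in Section 5. Set

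$$U=k(d+2),\quad \rho=kdU^{2d},\quad R=\rho U^2,\quad M=30HU^{2d+3},\quad \Gamma=MU^{2d},\quad \theta=\frac1{2\rho\Gamma^2}.$$

We regard $X\succeq0$ as the Gram matrix of a family of vectors. Any fixed linear combination of their inner products is then a linear form in $X$.

Let $I=\{0,*\}\cup\{(j,i)\mid 1\le j\le k,\ 1\le i\le d\}$. The family consists of the tuples

$$W=(w_\iota)_{\iota\in I},\qquad Z_j=(z_{j,\iota})_{\iota\in I},\quad j=1,\dots,k,$$

with the identifications

$$z_{j,0}=w_{j,1},\qquad z_{j,(j,i)}=w_{j,i+1}\quad(1\le i<d).\tag{6}$$

Identified vectors share one row of $X$, so (6) costs no constraints. The order of $X$ is $(k+1)(kd+2)-kd<(k+1)^2d$. Inner products of tuples are taken componentwise and summed.

The intended solutions have $Z_j=u_jW$ for scalars $u_j$, which by (6) forces $w_{j,i}=u_j^iw_0$. Accordingly, put $w_{j,0}=w_0$, and for a polynomial $\psi(u)=\sum_{i=0}^d\psi_iu^i$ write

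$$\psi[j]=\sum_i\psi_iw_{j,i},\qquad |\psi|_1=\sum_i|\psi_i|.$$

Let $\varphi(u)=\prod_{a=1}^d(u-a)$, and let $y_{j+1}=M\varphi[j]$ for $j=1,\dots,k$. Define the linear forms

$$t=\|w_0\|^2,\qquad u_j=\langle W,Z_j\rangle/\rho,\qquad s=u_1,$$

$$V=\sum_{j=1}^k\theta^{j-1}\frac{\|Z_j\|^2}{\rho}-\sum_{j=2}^k\theta^{j-1}\|y_j\|^2+\theta^k\|y_{k+1}\|^2.$$

We impose the $k$ equations

$$\|W\|^2=\rho t,\qquad u_j=\langle w_0,y_j\rangle,\quad j=2,\dots,k.\tag{7}$$

The first equation serves all stages at once, which is the saving over (4). Let $D_0$ be the set of $X\succeq0$ that satisfy (7), $t=1$ and $\operatorname{tr}X\le R$. Put $e_j=\|Z_j-u_jW\|$.

**Lemma 3.2.**

(a) *On $D_0$ we have $V\ge s^2$.*

(b) *If $X\in D_0$ and $V-s^2\le\theta^k$, then for every $j$ we have $\Gamma e_j\le1$, and $|u_j-a_j|\le4U/M<1/4$ for some $a_j\in\{1,\dots,d\}$.*

(c) *Every string $(a_1,\dots,a_k)\in\{1,\dots,d\}^k$ arises in (b) from a contact point. Every contact point has $\operatorname{tr}X<R$, and $s$ takes exactly $d^k$ values on the contact points.*

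**Proof.** (a) Let $X\in D_0$. We have $\|W\|^2=\rho$ and $\|Z_j\|^2\le\operatorname{tr}X\le R$. Hence $|u_j|\le U$ and

$$\|Z_j\|^2=\rho u_j^2+e_j^2.\tag{8}$$

By (6), $\|w_{j,i+1}-u_jw_{j,i}\|\le e_j$ for $0\le i<d$. Therefore

$$\|w_{j,i}-u_j^iw_0\|\le(1+U+\dots+U^{i-1})e_j\le U^de_j\qquad(1\le i\le d).$$

It follows that every polynomial of degree at most $d$ satisfies

$$\|\psi[j]-\psi(u_j)w_0\|\le|\psi|_1U^de_j.\tag{9}$$

Since $|\varphi|_1=(d+1)!\le U^d$, we obtain

$$\|y_{j+1}-M\varphi(u_j)w_0\|\le\Gamma e_j.\tag{10}$$

For $2\le j\le k$, (7) shows that $\|y_j\|^2-u_j^2$ is the squared distance from $y_j$ to the line spanned by $w_0$. By (10), it is at most $\Gamma^2e_{j-1}^2$. Using (8) and $\theta^{j-1}/\rho=2\Gamma^2\theta^j$, we get

$$\begin{aligned}V-s^2&=2\Gamma^2\sum_{j=1}^k\theta^je_j^2-\sum_{j=2}^k\theta^{j-1}\left(\|y_j\|^2-u_j^2\right)+\theta^k\|y_{k+1}\|^2\\&\ge\theta^k\Big(\Gamma^2\sum_{j=1}^ke_j^2+\|y_{k+1}\|^2\Big).\end{aligned}\tag{11}$$

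(b) By (11), $\Gamma e_j\le1$ and $\|y_{k+1}\|\le1$. Together with (7), this gives $|\langle w_0,y_{j+1}\rangle|\le U$ for $j=1,\dots,k$. Then (10) gives $M|\varphi(u_j)|\le2U$.

For real $u$, consider the factors of $\varphi(u)$ other than the one from a nearest root. All have modulus at least $1/2$, and at most one has modulus below $1$. Hence

$$|\varphi(u)|\ge\tfrac12\operatorname{dist}(u,\{1,\dots,d\}),\tag{12}$$

which proves (b).

(c) At a contact point, (11) forces $e_j=0$ for all $j$ and $y_{k+1}=0$. By (7) and (10),

$$u_{j+1}=M\varphi(u_j)\quad(j<k),\qquad\varphi(u_k)=0.\tag{13}$$

Thus $s=u_1$ determines all the $u_j$, and it is a root of a fixed polynomial of degree $d^k$. By (b), $|u_j|\le d+1$, so

$$\operatorname{tr}X\le\|W\|^2+\sum_j\|Z_j\|^2\le\rho\big(1+k(d+1)^2\big)<R.\tag{14}$$

Conversely, fix a digit string and set $u_k=a_k$. By (12), $M\varphi$ has modulus at least $M/8>U$ at the two points $a_j\pm1/4$, and it has opposite signs there. So for $j=k-1,\dots,1$ we can choose $u_j$ within $1/4$ of $a_j$ so that (13) holds.

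Now take the scalars $w_0=1$ and $w_{j,i}=u_j^i$. Choose $w_*$ so that $\|W\|^2=\rho$, which is possible because $1+kd(d+1)^{2d}\le\rho$. Put $Z_j=u_jW$. Then (6), (7) and (14) hold, and the first line of (11) is zero. This is a contact point with the prescribed digits. Since $s$ determines the digits, different strings give different values of $s$. □

## 4. The number of strict local minimizers

We begin with the polyhedral case, where the order can be determined exactly.

**Theorem 4.1.** *For fixed $m\ge0$, the largest number of strict local minimizers of (FLP) is $\Theta(n^{\lfloor(m+3)/2\rfloor})$.*

**Proof.** For the lower bound, take $k=\lfloor(m+3)/2\rfloor$ and $d=\lfloor n/(2k)\rfloor$ in Section 3.1. There are at most $n$ variables, and (4) has at most $m+1$ equations. The trace equals $k$ on the feasible set. Lemmas 3.1 and 2.1, with $R=k+1$, give $d^k$ strict local minimizers.

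For the upper bound, normalize by $\operatorname{tr}(B_1X)=1$. Let $\Phi(X)\in\mathbb R^{m+3}$ list the traces of $X$ against $C_1,\dots,C_m,A_1,A_2,B_2$. It maps the simplex $\{X\in\mathcal K\mid\operatorname{tr}(B_1X)=1\}$ onto a polytope $\Pi$ with at most $n$ vertices. By the upper bound theorem [9], $\Pi$ has $O(n^{\lfloor(m+3)/2\rfloor})$ faces.

The polytope $\Pi'=\Phi(\Omega)$ is the section of $\Pi$ on which the first $m$ coordinates vanish, so it has no more faces than $\Pi$. In the last three coordinates the objective is $\hat g(q)=q_1+q_2/q_3$.

Let $X$ be a strict local minimizer. Its fiber under $\Phi$ in $\Omega$ is convex and $g$ is constant on it, so the fiber is $\{X\}$. By compactness, $\Phi(X)$ is a strict local minimizer of $\hat g$ on $\Pi'$.

Through each relative interior point of a face of dimension at least two, there is a chord on which $q_3$ is constant and $\hat g$ is affine. Such a point is not a strict local minimizer. On an edge, $\hat g$ is convex or concave. So each face has at most one strict local minimizer in its relative interior. □

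For (FSDP), the upper bound is a Bézout count of the kind used for the algebraic degree of semidefinite programming [11]. A barrier allows us to dispense with genericity assumptions.

**Theorem 4.2.** *Every instance of (FSDP) has at most $(n+1)^{m+3}$ strict local minimizers. For all $m\ge0$ and $n\ge2(m+2)^2$, some instance has at least $\lfloor n/(m+2)^2\rfloor^{m+1}$.*

**Proof.** For the lower bound, take $k=m+1$, $d=\lfloor n/(m+2)^2\rfloor$ and $H=1$ in Section 3.2. Then apply Lemmas 3.2 and 2.1.

For the upper bound, pass to the smallest face of the semidefinite cone that contains $\Omega$. We may thus assume that $\Omega$ contains a positive definite matrix. Normalize by $\operatorname{tr}(B_1X)=1$ and delete redundant equations, so that $B_1,C_1,\dots,C_m$ are linearly independent. These steps do not increase $n$ or $m$.

Take $N$ strict local minimizers. Surround them by disjoint closed balls, in each of which the center is the unique feasible minimizer. Positive definite matrices are dense in $\Omega$, and $-\log\det$ is bounded below on $\Omega$. So for small $\mu>0$ and small $E$, the function

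$$g(X)+\operatorname{tr}(EX)-\mu\log\det X$$

attains its minimum over the feasible part of each ball at a positive definite point inside the ball. This gives $N$ critical points on the affine hull of $\Omega$. By Sard's theorem, we can choose $E$ so that all of them are nondegenerate. We absorb $E$ into $A_1$.

At a critical point, $X=\mu S^{-1}$, where

$$S=A_1+\alpha A_2+\beta B_2+\gamma B_1+\sum_j\lambda_jC_j,\qquad \alpha=\frac1{\operatorname{tr}(B_2X)},\qquad\beta=-\alpha^2\operatorname{tr}(A_2X).$$

Hence the $m+3$ unknowns $\alpha,\beta,\gamma,\lambda_1,\dots,\lambda_m$ satisfy

$$\begin{aligned}&\operatorname{tr}(C_j\operatorname{adj}S)=0\quad(j=1,\dots,m),&&\mu\operatorname{tr}(B_1\operatorname{adj}S)=\det S,\\&\mu\alpha\operatorname{tr}(B_2\operatorname{adj}S)=\det S,&&\beta\det S=-\mu\alpha^2\operatorname{tr}(A_2\operatorname{adj}S).\end{aligned}\tag{15}$$

Conversely, a complex solution of (15) with $\det S\ne0$ gives a complex critical point $X=\mu S^{-1}$. This map is continuous. It is injective, because $X$ determines $\alpha$ and $\beta$, and then determines $\gamma$ and $\lambda$ by linear independence.

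A nondegenerate critical point is isolated among the complex critical points. So (15) has at least $N$ isolated complex solutions. Its equations have degree at most $n+1$, and the number of isolated solutions is at most the product of the degrees [5]. Thus $N\le(n+1)^{m+3}$. □

For every fixed $m\ge2$, the lower bound in Theorem 4.2 has a larger order than the upper bound in Theorem 4.1.

## 5. Lower bounds for high-accuracy approximation

An *$\epsilon$-approximation* is a number in $[v,(1+\epsilon)v]$. The bounds below therefore apply even to algorithms that return only a value. The letter $f$ denotes a computable function.

**Theorem 5.1.** *Deciding whether the optimal value of (FLP) is at most a given integer is W[1]-hard with parameter $m$. Unless FPT = W[1], no algorithm computes an $\epsilon$-approximation for (FLP), or for (FSDP), in time $f(m)(L+\log(1/\epsilon))^{O(1)}$.*

**Proof.** Deciding whether a graph has a clique of size $r$ is W[1]-hard with parameter $r$ [4]. Let the graph have vertex set $\{1,\dots,N\}$ and at least one edge, and let $r\ge2$.

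Use Section 3.1 with $k=\binom r2$ stages, indexed by the pairs $i<l$ in $\{1,\dots,r\}$. Let the $d$ digits enumerate the ordered pairs $(h_1(a),h_2(a))$ of adjacent vertices. Stage $(i,l)$ *proposes* $\mathbb E[h_1(a)]$ for position $i$ and $\mathbb E[h_2(a)]$ for position $l$.

Add to (4) the $r(r-2)$ equations stating that all proposals for the same position agree. Then $m\le2r^2$. The system is feasible, since uniformly distributed digits make all proposals equal.

Use (3) with $T=\operatorname{tr}/k$, $P=-s$, $Q=s$, $\kappa=1$ and $\Lambda=k$. Both numerators and both denominators are positive forms. On the feasible set with $T=t=1$,

$$g=2k+\frac{V-s^2}{1+s},\qquad0\le s<1.$$

A clique gives a feasible point with all variances zero, so in that case $v=2k$.

Conversely, suppose that a feasible point has $\sum_j\operatorname{Var}_j(a)\le1/(5N)$. Since $\Pr(a\ne a')\le2\operatorname{Var}_j(a)$, each stage has a digit of probability at least $1-2/(5N)$. The proposals of that stage are within $2/5$ of the endpoints of this digit. Endpoints are integers, so those assigned to the same position coincide. The resulting $r$ vertices are pairwise adjacent and form a clique.

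Hence, if there is no clique, (5) gives

$$v\ge2k+\frac{(4d)^{-2k}}{10N}.$$

The choice $\epsilon=(4d)^{-2k}/(30kN)$ separates the two cases. Both $L$ and $\log(1/\epsilon)$ are polynomial in $N$ and $r$. □

The semidefinite example gives a much more economical reduction. In the *minimum-weight $k$-clique problem*, we are given integers $0\le c_{ij}(a,b)\le H$ for $1\le i<j\le k$ and $a,b\in\{1,\dots,d\}$. We must find

$$c^*=\min_{a_1,\dots,a_k}\ \sum_{i<j}c_{ij}(a_i,a_j).$$

**Theorem 5.2.** *Let $k,d\ge2$. In time polynomial in $k$, $d$ and $\log H$, one can construct an instance of (FSDP) with $m=k+1$ and $n\le(k+1)^2d$, together with a rational $\epsilon>0$, such that $c^*$ is obtained by rounding an explicit affine function of any $\epsilon$-approximation.*

**Proof.** Take the example of Section 3.2. Add one more vector to the Gram family, and add the equation $\operatorname{tr}X=Rt$. The new vector acts as a slack variable. So when $t=1$, the original principal submatrix ranges over $D_0$.

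Let $\ell_1,\dots,\ell_d$ be the Lagrange polynomials for the nodes $1,\dots,d$, and define the linear form

$$C(X)=\sum_{i<j}\sum_{a,b}c_{ij}(a,b)\,\langle\ell_a[i],\ell_b[j]\rangle.$$

We have $|\ell_a|_1\le(d+1)!\le U^d$, and the costs sum to at most $HU^2/2$. Hence both $c^*$ and the values of $|C|$ on $D_0$ are at most $\bar C:=H\rho U^{2d+2}$.

Suppose that $V-s^2\le\theta^k$, and let $a_j$ be the digits from Lemma 3.2(b). Each $\ell_a$ is $U^{2d}$-Lipschitz on $[-U,U]$. By (9),

$$\|\ell_a[j]-\ell_a(a_j)w_0\|\le\frac{U^{2d}}{\Gamma}+\frac{4U^{2d+1}}{M}\le\zeta:=\frac{5U^{2d+1}}M.$$

Here $\zeta\le1$ and $\ell_a(a_j)\in\{0,1\}$. So each inner product in $C$ is within $3\zeta$ of $\ell_a(a_i)\ell_b(a_j)$, and

$$\Big|C(X)-\sum_{i<j}c_{ij}(a_i,a_j)\Big|\le\tfrac32\zeta HU^2=\tfrac14.\tag{16}$$

Put $\eta=\theta^k/(2\bar C)$ and $h=(V+\eta C-s^2)/\eta$. If $V-s^2>\theta^k$, then $h>\bar C\ge c^*$. Otherwise $h\ge c^*-1/4$, by Lemma 3.2(a) and (16). At a contact point for an optimal string, $h\le c^*+1/4$.

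Now use (3) with $T=\operatorname{tr}/R$, with $V+\eta C$ in place of $V$, and with $P=-s$, $Q=s$ and $\kappa=1/(48U^2\bar C)$. On the whole cone, $|s|\le\operatorname{tr}X/\rho=U^2T$, so $T+\kappa s\ge T/2$. On the feasible set with $T=1$,

$$g=2\Lambda+\frac{\eta h}{1+\kappa s},\qquad|\kappa s|\le\frac1{48\bar C}.$$

Dividing $c^*\pm1/4$ by $1+\kappa s$ changes it by at most $1/12$. Therefore

$$\Big|\frac{v-2\Lambda}{\eta}-c^*\Big|\le\frac13.$$

In particular $v\le2\Lambda+1$. Take $\epsilon=\eta/(14\Lambda+7)$. For any $\epsilon$-approximation $\tilde v$, the number $(\tilde v-2\Lambda)/\eta$ is within $1/3+1/7<1/2$ of $c^*$. All constants, including a sufficiently large integer $\Lambda$, have bit length polynomial in $k$, $d$ and $\log H$. □

**Corollary 5.3.** *Let $\alpha>0$. Suppose that an $\epsilon$-approximation for (FSDP) can be computed in time $f(m)\,n^{\alpha m}(L+\log(1/\epsilon))^{O(1)}$. Then minimum-weight $k$-clique can be solved in time $f'(k)\,d^{\alpha k+O(1)}(\log 2H)^{O(1)}$ for a computable $f'$, where the $O(1)$ terms do not depend on $k$.*

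**Proof.** Apply the algorithm to the instance of Theorem 5.2. □

**Remark 5.4.** For (FLP) with fixed $m$, the value $\alpha=1/2$ is attainable. The chord argument in Theorem 4.1 shows that the minimum is attained on a vertex or an edge of $\Pi'$. These can be listed after computing the convex hull $\Pi$ with $n^{m/2+O(1)}$ operations [2].

The same value of $\alpha$ for (FSDP) would solve weighted $k$-clique in time $d^{k/2+O(1)}$, for fixed $k$ and polynomially bounded weights. For comparison, the classical algorithm for unweighted cliques [10] takes time $d^{\omega k/3+O(1)}$, where $\omega\ge2$ is the exponent of matrix multiplication.

## 6. Conclusions

With only two ratios and fixed $m$, the worst-case number of strict local minimizers is $n^{m/2+O(1)}$ over polytopes and $n^{m+O(1)}$ over spectrahedra. Unless FPT = W[1], any improvement of the FPTAS of [15] to polynomial dependence on $\log(1/\epsilon)$ must have an exponent that is unbounded in $m$.

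Two questions remain open here. We have located the exponent for (FSDP) only between $m+1$ and $m+3$. Also, our reductions use very small $\epsilon$, so they do not exclude computing an $\epsilon$-approximation of the optimal value in time $f(m)(L/\epsilon)^{O(1)}$.
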